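\documentclass[10pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{esint}
\usepackage[numbers,sort&compress]{natbib}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^2}
\newcommand{\K}{\kappa}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bGam}{\mathbf{\Gamma}}
\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\TD}{\partial_T\mathcal{H}_f}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
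\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{A Short Proof of the Resolution Theorem for Topological Derivative Based Localization of Small Electromagnetic Inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wahab showed that the topological derivative of a filtered boundary misfit, averaged over incident plane waves, images a small electromagnetic inclusion as a quadratic form in the imaginary part of the dyadic Green's function. This article gives a simpler proof of that theorem. Once the magnetic field is paired with its curl, the average over the illuminations and the integral over the receivers become two approximations of one Gram matrix of plane waves, and the theorem follows by taking a trace. The argument needs no back-propagator, no appeal to Helmholtz--Kirchhoff identities, and no distinction between permeable and dielectric inclusions. It also covers inclusions with both contrasts, and it bounds the error of the approximation.
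\end{abstract}

\section{Introduction}

Topological derivatives originate in structural optimization \cite{EKS,SZ} and now serve as one-step imaging functionals in inverse scattering; see \cite{MPS} for the Maxwell equations. One places a small trial inclusion at a search point and records the rate, per unit of its volume, at which the misfit with the measurements decreases. A resolution analysis explains why this rate peaks at the true inclusion and how wide the peak is.

Such an analysis was carried out for the Helmholtz equation by \citet{AGJK}, who showed that data taken on the boundary of a bounded domain should first be filtered by a boundary integral operator. Elastic waves were treated in \cite{TDelastic}, and the Maxwell equations by \citet{W}. The main theorem of the latter paper, \cite[Theorem 4.1]{W}, expresses the imaging functional for many incident plane waves through the imaginary part of the dyadic Green's function and the polarization tensors of the true and trial inclusions.

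The proof in \cite{W} starts from the small volume expansion of \citet{AVV}. It rewrites the topological derivative in terms of a back-propagator, which is an electric single layer potential, and then splits into a permeable and a dielectric case. Each case has its own boundary integral and its own sum over plane waves. The boundary integrals are evaluated by reciprocity, the Silver--M\"uller condition and two Helmholtz--Kirchhoff identities, both of which rest on a Green's identity from \cite{CCH}. For far field data, \citet{WAAZ} later used a Herglotz field as back-propagator, again with separate computations for the two cases. Both papers leave aside inclusions with two contrasts as more involved.

The purpose of this article is to replace these steps by one algebraic observation. A matrix differential operator $\mathcal{D}$ turns the scalar fundamental solution into the Green's matrix of the Maxwell system. The same operator turns a scalar plane wave into $\bPhi_\theta(\bx)\bPhi_\theta(\by)^*$, where the two columns of $\bPhi_\theta$ are the incident fields with their curls. Therefore the receivers on a large sphere and the illuminations produce the same $6\times6$ matrix $\bK$, and the image is a multiple of $\tr(\bA_D\bK^T\bA_S\bK)$, where $\bA_D$ and $\bA_S$ contain the polarization tensors. From the same starting point as \cite{W}, the whole proof consists of Lemma \ref{key}, formulas \eqref{TD} and \eqref{single}, and the proof of Theorem \ref{main}.

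The idea that a symmetric factorization of the data makes the topological derivative quadratic in a Gram kernel is due, for scalar waves, to \citet{Bellis} and \citet{BC}. Factorizations of the electromagnetic response through the Green's function and its curl underlie the MUSIC algorithm of \citet{AILP}. The plane wave representation of the imaginary part of the Green's function is classical and is used in \cite{W,WAAZ}. The contribution here is to combine these ideas through the single identity \eqref{factor}, which serves both contrasts and both sides of the experiment. The noise analysis in \cite[Sections 5 and 6]{W} is not part of the theorem and is not revisited.

Section \ref{form} fixes the setting and proves the lemma on plane waves. Section \ref{framework} introduces the imaging functional, Section \ref{resolution} proves the theorem, and Section \ref{conc} concludes. The two appendices go beyond what is proved in \cite{W}. Appendix \ref{AppA} derives the small volume expansion, which is quoted there, so that the present article depends only on textbook facts. Appendix \ref{AppB} shows that the approximation is uniform over the domain and that the spherical geometry cannot be dropped.

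\section{Mathematical formulation}\label{form}

\subsection{Notation}

The conjugate transpose of a matrix $\bA$ is $\bA^*$ and its Frobenius norm is $\|\bA\|$. For real matrices, $\bA:\mathbf{B}=\tr(\bA^T\mathbf{B})$. We write $[\mathbf{u}]$ for the antisymmetric matrix of $\mathbf{v}\mapsto\mathbf{u}\times\mathbf{v}$. Cross products and curls act on matrices column by column. The symbol $\fint\cdots\,d\theta$ denotes the mean over the unit sphere $\Sph$.

\subsection{Problem formulation}

Let $\Omega\subset\RR^3$ be a bounded domain with smooth connected boundary and outward unit normal $\nu$. It is filled with a medium of permittivity $\epsilon_0>0$ and permeability $\mu_0>0$, and $\K=\omega\sqrt{\epsilon_0\mu_0}$ is the wave number at frequency $\omega>0$. The inclusion is $D=\rho B_D+\bz_D$, where $B_D$ is a smooth bounded domain, $\dist(\bz_D,\partial\Omega)\geq d_0>0$ and $\rho$ is small. Let $(\epsilon_\rho,\mu_\rho)$ equal the positive constants $(\epsilon_1,\mu_1)$ in $D$ and $(\epsilon_0,\mu_0)$ elsewhere. The magnetic field is the weak solution of
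\begin{equation}\label{Hrho}
\nabla\times(\epsilon_\rho^{-1}\nabla\times\bH_\rho)-\omega^2\mu_\rho\bH_\rho=\mathbf{0}\quad\text{in }\Omega,
\qquad
\epsilon_0^{-1}(\nabla\times\bH_\rho)\times\nu=\mathbf{h}\quad\text{on }\partial\Omega.
\end{equation}
The incident field $\bH_0$ solves the same problem without the inclusion. For $\bH_0$ to be well defined, $\K^2$ must not be an eigenvalue of that problem. We assume this throughout, as is implicit in \cite{W}. With $\bH_0$ we associate the six-component field
\[
\bF_0:=\begin{pmatrix}\bH_0\\ \K^{-1}\nabla\times\bH_0\end{pmatrix}.
\]

\subsubsection*{Inverse problem}
\textit{Recover $\bz_D$ from the values of $\bH_\rho\times\nu$ on $\partial\Omega$.}

\subsection{Electromagnetic Green's functions and plane waves}

With the normalization of \cite{W}, put
\[
g(\bx,\by):=\frac{e^{i\K|\bx-\by|}}{4\pi|\bx-\by|},
\qquad
\bGam:=-\epsilon_0\big(\bI_3+\K^{-2}\nabla\nabla^T\big)g .
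\]
All derivatives act on $\bx$. The following operator has real coefficients and takes scalar functions to $6\times6$ matrices:
\begin{equation}\label{D}
\mathcal{D}:=\begin{pmatrix}\bI_3+\K^{-2}\nabla\nabla^T&\K^{-1}[\nabla]\\ \K^{-1}[\nabla]&\bI_3+\K^{-2}\nabla\nabla^T\end{pmatrix}.
\end{equation}
We define the Green's matrix by
\begin{equation}\label{G}
\bG:=\mathcal{D}g=-\frac1{\epsilon_0}\begin{pmatrix}\bGam&\K^{-1}\nabla\times\bGam\\ \K^{-1}\nabla\times\bGam&\bGam\end{pmatrix}.
\end{equation}

For $\theta\in\Sph$ let $\bp_\theta=(\theta^{\perp,1},\theta^{\perp,2})$ be a real $3\times2$ matrix whose columns complete $\theta$ to an orthonormal basis, and set
\begin{equation}\label{Phi}
\bPhi_\theta(\bx):=e^{i\K\theta\cdot\bx}\begin{pmatrix}\bp_\theta\\ i[\theta]\bp_\theta\end{pmatrix}\in\mathbb{C}^{6\times2}.
\end{equation}
The $\ell$-th column of $\bPhi_\theta$ is the field $\bF_0$ of the plane wave $\bH_0=\theta^{\perp,\ell}e^{i\K\theta\cdot\bx}$.

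\begin{lem}\label{key}
For all $\bx,\by\in\RR^3$ and $\theta\in\Sph$,
\begin{equation}\label{factor}
\bPhi_\theta(\bx)\bPhi_\theta(\by)^*=\mathcal{D}\,e^{i\K\theta\cdot(\bx-\by)}.
\end{equation}
Consequently,
\begin{equation}\label{mean}
\bK(\bx,\by):=\fint\bPhi_\theta(\bx)\bPhi_\theta(\by)^*\,d\theta=\frac{4\pi}{\K}\,\Im m\{\bG(\bx,\by)\},
\end{equation}
and, for fixed $a\geq d_0$, uniformly in $\theta\in\Sph$, $|\by|\leq a$ and $R\geq2a$,
\begin{equation}\label{far}
\bG(R\theta,\by)=\frac1{4\pi R}\,\bPhi_\theta(R\theta)\bPhi_\theta(\by)^*+O(R^{-2}).
\end{equation}
\end{lem}

\begin{proof}
We have $\bp_\theta\bp_\theta^T=\bI_3-\theta\theta^T=-[\theta]^2$ and $[\theta]\theta=\mathbf{0}$. Hence both sides of \eqref{factor} equal
\[
e^{i\K\theta\cdot(\bx-\by)}\begin{pmatrix}\bI_3-\theta\theta^T&i[\theta]\\ i[\theta]&\bI_3-\theta\theta^T\end{pmatrix}.
\]
Write $s=|\bx-\by|$. To get \eqref{mean}, apply $\mathcal{D}$ to
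\[
\fint e^{i\K\theta\cdot(\bx-\by)}d\theta=\frac{\sin\K s}{\K s}=\frac{4\pi}{\K}\,\Im m\{g(\bx,\by)\}.
\]
Finally, direct differentiation gives
\begin{equation}\label{dg}
\partial^\alpha g(\bx,\by)=\Big(i\K\,\frac{\bx-\by}{s}\Big)^{\alpha}\frac{e^{i\K s}}{4\pi s}+O(s^{-2}),\qquad|\alpha|\leq2,\quad s\geq d_0 .
\end{equation}
At $\bx=R\theta$ we have $s=\theta\cdot(\bx-\by)+O(R^{-1})$ and $(\bx-\by)/s=\theta+O(R^{-1})$. At that point the derivatives \eqref{dg} therefore agree with those of $(4\pi R)^{-1}e^{i\K\theta\cdot(\bx-\by)}$ up to $O(R^{-2})$, and \eqref{far} follows from \eqref{factor}.
\end{proof}

\subsection{Polarization tensor}

For a smooth bounded domain $B$ with indicator function $\chi_B$ and a contrast $k>0$, let $v_i$ solve
\begin{equation}\label{vi}
\nabla\cdot\big((1+(k^{-1}-1)\chi_B)\nabla v_i\big)=0\quad\text{in }\RR^3,\qquad v_i(\bx)-x_i\to0\quad\text{as }|\bx|\to\infty .
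\end{equation}
The polarization tensor $\bM_B(k)$ has the entries $k^{-1}\int_B\partial_jv_i\,d\bx$. It is real, symmetric and positive definite, as one sees from \eqref{Mformula} below.

\section{Topological derivative based imaging framework}\label{framework}

At a search point $\bz_S\in\Omega$ place the trial inclusion $\delta B_S+\bz_S$ with parameters $\epsilon_2,\mu_2>0$. Let $\bH_\delta$ solve \eqref{Hrho} with this inclusion instead of $D$. For a tangential field $\bpsi$, the magnetic dipole operator is
\[
\mathcal{P}^\K[\bpsi](\bx):=\int_{\partial\Omega}\big(\nabla_\bx\times(g(\bx,\by)\bpsi(\by))\big)\times\nu(\bx)\,d\sigma(\by),\qquad\bx\in\partial\Omega .
\]
The filtered data and the filtered misfit are
\[
\bd_\rho:=\Big(\frac12\mathcal{I}-\mathcal{P}^\K\Big)\big[(\bH_\rho-\bH_0)\times\nu\big],
\qquad
\mathcal{H}_f[\bH_0](\bz_S):=\frac12\int_{\partial\Omega}|\bd_\rho-\bd_\delta|^2\,d\sigma,
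\]
where $\bd_\delta$ is obtained from $\bH_\delta$ in the same way.

\begin{defn}[Topological derivative]
The imaging functional for the incident field $\bH_0$ is
\[
\TD[\bH_0](\bz_S):=-\frac{\partial\mathcal{H}_f[\bH_0](\bz_S)}{\partial(\delta^3)}\bigg|_{\delta=0}.
\]
\end{defn}

For $\gamma\in\{\mu,\epsilon\}$ we use the abbreviations of \cite{W}: $\gamma_{1r}=\gamma_0/\gamma_1$, $\gamma_{2r}=\gamma_0/\gamma_2$, and
\[
C_\gamma=(\gamma_{1r}-1)(\gamma_{2r}-1),\qquad\bM_D^\gamma=\bM_{B_D}(\gamma_{1r}),\qquad\bM_S^\gamma=\bM_{B_S}(\gamma_{2r}).
\]
We collect the tensors in the real symmetric $6\times6$ matrices
\begin{align*}
\bA_D&:=\diag\big((1-\mu_{1r})\bM_D^\mu,\ (1-\epsilon_{1r})\bM_D^\epsilon\big),\\
\bA_S&:=\diag\big((1-\mu_{2r})\bM_S^\mu,\ (1-\epsilon_{2r})\bM_S^\epsilon\big).
\end{align*}
Only the tangential magnetic field is measured, so we also need the $3\times6$ matrix
\[
\bT(\bx,\bz):=\big(\text{first three rows of }\bG(\bx,\bz)\big)\times\nu(\bx),\qquad\bx\in\partial\Omega,\quad\bz\in\Omega .
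\]
In this notation the small volume expansion reads as follows. A proof is included in Appendix \ref{AppA}.

\begin{thm}[See {\cite[Theorem 1]{AVV}}]\label{Asymp}
As $\rho\to0$, uniformly for $\bx\in\partial\Omega$,
\begin{equation}\label{AE}
\bd_\rho(\bx)=\rho^3\K^2\,\bT(\bx,\bz_D)\bA_D\bF_0(\bz_D)+O(\rho^4).
\end{equation}
The remainder is uniform over all incident plane waves of unit amplitude and over all $\bz_D$ with $\dist(\bz_D,\partial\Omega)\geq d_0$.
\end{thm}

Apply \eqref{AE} to the trial inclusion and expand the square in $\mathcal{H}_f$. Since $|\bd_\delta|^2=O(\delta^6)$, only the cross term contributes, and
\begin{equation}\label{TD}
\TD[\bH_0](\bz_S)=\K^2\,\Re e\int_{\partial\Omega}\bd_\rho(\bx)^*\,\bT(\bx,\bz_S)\bA_S\bF_0(\bz_S)\,d\sigma(\bx).
\end{equation}
This is the formula of \cite[Theorem 3.3]{W}, written without the back-propagator.

\section{Sensitivity and resolution analysis}\label{resolution}

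\subsection{Imaging with single incident field}

Inserting \eqref{AE} in \eqref{TD} gives, for every $\bz_S\in\Omega$,
\begin{equation}\label{single}
\TD[\bH_0](\bz_S)=\rho^3\K^4\,\Re e\big\{\bF_0(\bz_D)^*\bA_D\,\mathcal{R}\,\bA_S\bF_0(\bz_S)\big\}+O(\rho^4),
\end{equation}
where
\[
\mathcal{R}:=\int_{\partial\Omega}\bT(\bx,\bz_D)^*\,\bT(\bx,\bz_S)\,d\sigma(\bx).
\]

\subsection{Imaging with multiple incident fields}

Let the directions $\theta_1,\dots,\theta_n$, which may depend on $n$, be equidistributed. This means that $\frac1n\sum_jf(\theta_j)\to\fint f\,d\theta$ for every continuous $f$ on $\Sph$. The imaging functional is
\[
\TD(\bz_S):=\frac1n\sum_{j=1}^n\sum_{\ell=1}^2\TD[\bH_0^{j,\ell}](\bz_S),
\qquad
\bH_0^{j,\ell}(\bx)=\theta_j^{\perp,\ell}e^{i\K\theta_j\cdot\bx}.
\]
Fix $a\geq d_0$ and put
\[
\bK_n(\bx,\by):=\frac1n\sum_{j=1}^n\bPhi_{\theta_j}(\bx)\bPhi_{\theta_j}(\by)^*,
\qquad
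\eta_n:=\max_{|\bx|,|\by|\leq a}\|\bK_n(\bx,\by)-\bK(\bx,\by)\| .
\]
By \eqref{factor}, the functions $\bK_n$ are equicontinuous and converge pointwise to $\bK$. Hence $\eta_n\to0$.

The theorem in \cite{W} is stated with the sign $\simeq$, which stands for two limits. The number $n$ is large, and $\partial\Omega$ is a sphere whose radius tends to infinity, as required by \cite[Lemmas 2.1 and 2.2]{W}. We state the theorem with both errors displayed. Assertions 1 and 2 are those of \cite[Theorem 4.1]{W}; we omit the real part taken there because all the matrices are real.

\begin{thm}\label{main}
Let $\Omega$ be the ball of radius $R\geq2a$ about the origin and let $|\bz_S|,|\bz_D|\leq a$. Then, for arbitrary shapes $B_D,B_S$ and arbitrary positive material parameters,
\begin{equation}\label{general}
\TD(\bz_S)=4\pi\rho^3\K^2\;\Im m\{\bG(\bz_S,\bz_D)\}\bA_D:\bA_S\,\Im m\{\bG(\bz_S,\bz_D)\}+\rho^3\mathcal{E}+O(\rho^4),
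\end{equation}
where $|\mathcal{E}|\leq C(R^{-1}+\eta_n)$ with $C$ independent of $\rho$, $R$, $n$, $\bz_S$ and $\bz_D$. The term $O(\rho^4)$ is uniform in $n$, $\bz_S$ and $\bz_D$; as in \eqref{AE}, its constant may depend on $\Omega$. In particular, with $\bGam=\bGam(\bz_S,\bz_D)$,
\begin{enumerate}
\item if the inclusion is permeable $(\epsilon_0=\epsilon_1=\epsilon_2)$, then
\begin{equation}\label{perm}
\TD(\bz_S)=\frac{4\pi\rho^3\K^2C_\mu}{\epsilon_0^2}\;\Im m\{\bGam\}\bM_D^\mu:\bM_S^\mu\,\Im m\{\bGam\}+\rho^3\mathcal{E}+O(\rho^4);
\end{equation}
\item if the inclusion is dielectric $(\mu_0=\mu_1=\mu_2)$, then
\begin{equation}\label{diel}
\TD(\bz_S)=\frac{4\pi\rho^3\K^2C_\epsilon}{\epsilon_0^2}\;\Im m\{\bGam\}\bM_D^\epsilon:\bM_S^\epsilon\,\Im m\{\bGam\}+\rho^3\mathcal{E}+O(\rho^4).
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
Evaluate $\bK$ and $\bK_n$ at $(\bz_S,\bz_D)$. The fields $\bF_0$ of the incident waves are the columns of the matrices $\bPhi_{\theta_j}$, so summing \eqref{single} gives
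\begin{equation}\label{trace}
\TD(\bz_S)=\rho^3\K^4\,\Re e\,\tr\big(\bA_D\,\mathcal{R}\,\bA_S\bK_n\big)+O(\rho^4).
\end{equation}
At the boundary point $R\theta$ the normal is $\theta$. By \eqref{far} and \eqref{Phi},
\begin{equation}\label{Tfar}
\bT(R\theta,\bz)=\frac{e^{i\K R}}{4\pi R}\,(\bp_\theta\times\theta)\,\bPhi_\theta(\bz)^*+O(R^{-2}),\qquad|\bz|\leq a .
\end{equation}
The two columns of $\bp_\theta\times\theta$ are orthonormal and the sphere has area $4\pi R^2$. Hence
\[
\mathcal{R}=\frac1{4\pi}\fint\bPhi_\theta(\bz_D)\bPhi_\theta(\bz_S)^*\,d\theta+O(R^{-1})=\frac1{4\pi}\bK^*+O(R^{-1}).
\]
Also $\|\bK_n-\bK\|\leq\eta_n$, and $\|\bK\|,\|\bK_n\|\leq4$. Therefore
\begin{equation}\label{E}
\mathcal{E}:=\K^4\,\Re e\,\tr\Big(\bA_D\,\mathcal{R}\,\bA_S\bK_n-\frac1{4\pi}\bA_D\bK^*\bA_S\bK\Big)=O(R^{-1}+\eta_n).
\end{equation}
By \eqref{mean}, $\bK=\frac{4\pi}\K\Im m\{\bG(\bz_S,\bz_D)\}$ is real, so that $\tr(\bA_D\bK^*\bA_S\bK)=\bK\bA_D:\bA_S\bK$. Now \eqref{trace} and \eqref{E} give \eqref{general}.

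For a permeable inclusion, $\bA_D$ and $\bA_S$ vanish outside their upper left blocks, so only the upper left block of $\bG$ enters the contraction. For a dielectric inclusion the same holds for the lower right blocks. Both diagonal blocks of $\bG$ equal $-\bGam/\epsilon_0$, which proves \eqref{perm} and \eqref{diel}.
\end{proof}

Localization can be read off from the same matrix $\bK$; compare \cite[Corollary 4.2]{W}, where both inclusions are spherical.

\begin{cor}
In case 1 or 2 of Theorem \ref{main}, with $\gamma=\mu$ or $\gamma=\epsilon$ respectively, let $B_S$ be a ball and $C_\gamma>0$. Then the leading term of $\TD(\bz_S)$ is a positive multiple of
\[
\big\|\Im m\{\bGam(\bz_S,\bz_D)\}(\bM_D^\gamma)^{1/2}\big\|^2 .
\]
It attains its maximum only at $\bz_S=\bz_D$. Divided by this maximum, it is a function of $\K(\bz_S-\bz_D)$ that is $O\big((\K|\bz_S-\bz_D|)^{-2}\big)$ at infinity.
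\end{cor}

\begin{proof}
By rotation invariance, $\bM_S^\gamma$ is a positive multiple of $\bI_3$, which gives the first assertion. The upper left block of \eqref{mean} reads
\[
-\frac{4\pi}{\K\epsilon_0}\Im m\{\bGam(\bz_S,\bz_D)\}=\fint(\bI_3-\theta\theta^T)\cos\big(\K\theta\cdot(\bz_S-\bz_D)\big)\,d\theta .
\]
This symmetric matrix equals $\frac23\bI_3$ at $\bz_S=\bz_D$. Elsewhere the cosine has modulus less than $1$ for almost every $\theta$, so all eigenvalues lie in $(-\frac23,\frac23)$. This proves the strict maximum. The decay follows from \eqref{dg}.
\end{proof}

\section{Conclusions}\label{conc}

The resolution theorem for the filtered topological derivative follows from the factorization \eqref{factor}. The illuminations and the receivers each contribute one copy of the Gram matrix of plane waves, which is a multiple of the imaginary part of the Green's matrix. The image is thus quadratic in this imaginary part, and its peak has the width of a fixed fraction of the wavelength. The permeable and dielectric formulas coincide because they come from the two equal diagonal blocks of $\bG$. The off-diagonal blocks supply the additional terms for an inclusion with both contrasts.

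\appendix

\section{Proof of Theorem \ref{Asymp}}\label{AppA}

We rescale a volume integral equation. This method is well known, see for instance \cite{AV,BC}, as is the positivity of the static operator $\Pi$ below \cite{FP}.

For a six-component field $\bW=(\bW^H,\bW^E)$ put
\[
\mathcal{L}\bW:=\big(\nabla\times\bW^E-\K\bW^H,\ \nabla\times\bW^H-\K\bW^E\big),
\]
and let $S[\bpsi]=\int_{\partial\Omega}g(\cdot,\by)\bpsi(\by)d\sigma(\by)$. We use three classical facts about the homogeneous medium; see \cite[Chapters 2 and 4]{colton} and \cite[Chapter 5]{nedelec}.
\begin{enumerate}
\item[(a)] \emph{Cavity problem.} Since $\K^2$ is not an eigenvalue, for each smooth tangential field $\mathbf{t}$ there is a unique $\bZ$ with $\mathcal{L}\bZ=\mathbf{0}$ in $\Omega$ and $\bZ^E\times\nu=\mathbf{t}$. It is smooth on $\overline\Omega$, and on each compact subset of $\Omega$ it is bounded by $C\|\mathbf{t}\|_{C^2(\partial\Omega)}$.
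\item[(b)] \emph{Stratton--Chu formula.} Let $\bW$ be smooth up to $\partial\Omega$. In $\Omega$, the field
\[
\nabla\times S[\bW^H\times\nu]+\K^{-1}\nabla\times\nabla\times S[\bW^E\times\nu]
\]
equals $\bW^H$ if $\mathcal{L}\bW=\mathbf{0}$ in $\Omega$. It vanishes if $\bW$ is an outgoing solution of $\mathcal{L}\bW=\mathbf{0}$ outside $\Omega$.
\item[(c)] \emph{Jump relation.} For smooth tangential $\bpsi$, the interior trace of $(\nabla\times S[\bpsi])\times\nu$ is $(\frac12\mathcal{I}+\mathcal{P}^\K)[\bpsi]$.
\end{enumerate}

\paragraph{The filter removes the reflected wave.}
Set
\[
\bF:=\Big(\bH_\rho,\ \frac{\epsilon_0}{\K\epsilon_\rho}\nabla\times\bH_\rho\Big),
\qquad
\bQ:=\diag\big((\mu_{1r}^{-1}-1)\bI_3,\ (\epsilon_{1r}^{-1}-1)\bI_3\big).
\]
Problem \eqref{Hrho} says that $\mathcal{L}\bF=\K\chi_D\bQ\bF$ in $\Omega$ and $(\bF-\bF_0)^E\times\nu=\mathbf{0}$ on $\partial\Omega$. From $-(\Delta+\K^2)g=\delta_\by$ we get $\mathcal{L}\bG=\K^{-1}\delta_\by\bI_6$. So the problem is equivalent to
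\begin{equation}\label{LS}
\bF=\bF_0+\bV+\bZ,\qquad\bV:=\K^2\,\bG*(\chi_D\bQ\bF),
\end{equation}
where the convolution is distributional and $\bZ$ is given by (a) with $\mathbf{t}=-\bV^E\times\nu$. The field $\bV$ is smooth and outgoing outside $\overline D$. Since $D$ stays away from $\partial\Omega$, fact (a) gives
\begin{equation}\label{Z}
\|\bZ\|_{L^\infty(D)}\leq C\|\bF\|_{L^1(D)} .
\end{equation}
Let $\bpsi:=(\bH_\rho-\bH_0)\times\nu=(\bV+\bZ)^H\times\nu$. Add the formulas (b) for $\bV$ and $\bZ$. As $(\bV+\bZ)^E\times\nu=\mathbf{0}$, we find $\bZ^H=\nabla\times S[\bpsi]$ in $\Omega$. By (c), $\bZ^H\times\nu=(\frac12\mathcal{I}+\mathcal{P}^\K)[\bpsi]$. Subtracting this from $\bpsi$ yields the exact identity
\begin{equation}\label{filter}
\bd_\rho=\bV^H\times\nu .
\end{equation}

\paragraph{The field inside the inclusion.}
Write $B=B_D$, $\mathbf{f}(\xi)=\bF(\bz_D+\rho\xi)$ for $\xi\in B$, and $g_0(\bx)=(4\pi|\bx|)^{-1}$. Define an operator on $L^2(B)^3$ by
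\[
\Pi\mathbf{u}:=-\nabla\nabla^T\big(g_0*(\chi_B\mathbf{u})\big)\big|_B .
\]
Convolution with $-\nabla\nabla^Tg_0$ is the Fourier multiplier $\zeta\zeta^T/|\zeta|^2$, which is an orthogonal projection and commutes with dilations. Hence $\Pi$ is self-adjoint and $0\leq\Pi\leq1$. In particular, $1+q\Pi\geq\min(1,1+q)>0$ for every $q>-1$. We let $\Pi$ act on both halves of a six-component field, so that $1+\Pi\bQ$ is invertible.

The difference $g-g_0$ is Lipschitz, and its second derivatives are $O(|\bx-\by|^{-1})$ near the diagonal. Thus $\K^2\bG$ differs from $\diag(\nabla\nabla^Tg_0,\nabla\nabla^Tg_0)$ by a locally integrable kernel of size $O(|\bx-\by|^{-2})$. After rescaling, this kernel gives an operator of norm $O(\rho)$ on $L^2(B)^6$, by Young's inequality. By \eqref{Z}, the term $\bZ$ gives an operator of norm $O(\rho^3)$. The restriction of \eqref{LS} to $D$ is therefore
\[
\big(1+\Pi\bQ+O(\rho)\big)\mathbf{f}=\bF_0(\bz_D+\rho\,\cdot).
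\]
For small $\rho$, a Neumann series shows that this equation, and hence \eqref{Hrho}, has a unique solution, and that
\[
\mathbf{f}=(1+\Pi\bQ)^{-1}\bF_0(\bz_D)+O(\rho)\quad\text{in }L^2(B)^6 .
\]
For $\bx\in\partial\Omega$ we have $\bG(\bx,\bz_D+\rho\xi)=\bG(\bx,\bz_D)+O(\rho)$, so
\begin{equation}\label{V}
\bV(\bx)=\rho^3\K^2\,\bG(\bx,\bz_D)\int_B\bQ(1+\Pi\bQ)^{-1}\bF_0(\bz_D)\,d\xi+O(\rho^4).
\end{equation}
The constants depend on $\bz_D$ only through $d_0$, and on the incident field only through bounds for $\bF_0$ and $\nabla\bF_0$ near $\bz_D$.

\paragraph{The polarization tensor.}
Let $q=k^{-1}-1$. Equation \eqref{vi} gives $v_i-x_i=\nabla\cdot\big(g_0*(q\chi_B\nabla v_i)\big)$, whence $(1+q\Pi)\nabla v_i=\mathbf{e}_i$ in $B$. Therefore
\begin{equation}\label{Mformula}
\bM_B(k)_{ij}=k^{-1}\big\langle(1+q\Pi)^{-1}\mathbf{e}_i,\mathbf{e}_j\big\rangle_{L^2(B)} .
\end{equation}
Since $qk=1-k$, the integral in \eqref{V} equals $\bA_D\bF_0(\bz_D)$. Together with \eqref{filter}, this proves \eqref{AE}. \qed

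\section{Range of validity of the resolution formula}\label{AppB}

Identity \eqref{trace} holds for every domain $\Omega$ and every $\bz_S\in\Omega$. So does \eqref{general}, if $\mathcal{E}$ is defined by the expression in \eqref{E}. We examine the size of $\mathcal{E}$ outside the hypotheses of Theorem \ref{main}. First, the search point need not stay in a bounded set.

\begin{prop}
Fix $\bz_D$ and let $\Omega$ be the ball of radius $R$ about the origin. Then $\mathcal{E}\to0$ as $R,n\to\infty$, uniformly over all $\bz_S\in\Omega$ with $\dist(\bz_S,\partial\Omega)\geq d_0$.
\end{prop}

\begin{proof}
Theorem \ref{main} covers $r:=|\bz_S|\leq a$ for each large $a$. It therefore suffices to show that $\mathcal{E}\to0$ as $r\to\infty$, uniformly in $R\geq r+d_0$ and in $n$. Now $\bK=O(r^{-1})$ by \eqref{mean} and \eqref{dg}, and $\|\bK_n\|\leq4$. Only $\mathcal{R}$ remains to be estimated.

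Let $s=|\bx-\bz_S|\in[R-r,R+r]$. By \eqref{Tfar} for $\bz_D$ and \eqref{dg} for $\bz_S$,
\[
\bT(\bx,\bz_D)^*\bT(\bx,\bz_S)=\frac{e^{i\K(s-R)}\,\mathbf{b}+O(s^{-1})}{Rs},
\]
where $\mathbf{b}$ is a fixed smooth function of the unit vectors $\bx/R$ and $(\bx-\bz_S)/s$. If $\varphi$ is the azimuth about the axis through $\bz_S$, then $d\sigma=r^{-1}Rs\,ds\,d\varphi$. Along a meridian, each of the two unit vectors runs once through half a great circle, so $\mathbf{b}$ has uniformly bounded variation in $s$. One integration by parts gives $\int e^{i\K s}\mathbf{b}\,ds=O(1)$. Hence
\[
\|\mathcal{R}\|\leq\frac Cr\Big(1+\log\frac{R+r}{R-r}\Big)\leq\frac Cr\Big(1+\log\Big(1+\frac{2r}{d_0}\Big)\Big),
\]
which tends to zero.
\end{proof}

Second, a distant boundary of another shape does not give the same formula.

\begin{prop}
Let $\Omega=R\,\Omega_1$ for a fixed domain $\Omega_1$ containing the origin. Let $\bz_S=\bz_D=\mathbf{0}$, and let both inclusions be permeable balls with $C_\mu\neq0$. Put $c(\bx)=\nu(\bx)\cdot\bx/|\bx|$. As $R,n\to\infty$, the ratio of the coefficient of $\rho^3$ in \eqref{trace} to that in the first term of \eqref{perm} tends to
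\[
1+\frac1{8\pi}\int_{\partial\Omega_1}\frac{(1-c)^2}{|\bx|^2}\,d\sigma .
\]
This equals $1$ only if $\Omega_1$ is a ball about the origin.
\end{prop}

\begin{proof}
The polarization tensors are scalar, and the upper left block of $\bK_n$ tends to $\frac23\bI_3$. The ratio therefore has the same limit as $2\pi\tr\mathcal{R}_{11}$, where $\mathcal{R}_{11}$ is the upper left block of $\mathcal{R}$. With $\widehat{\bx}=\bx/|\bx|$ we have $\|(\bI_3-\widehat{\bx}\widehat{\bx}^T)\times\nu\|^2=1+c^2$. So \eqref{dg} gives
\[
2\pi\tr\mathcal{R}_{11}\to\frac1{8\pi}\int_{\partial\Omega_1}\frac{1+c^2}{|\bx|^2}\,d\sigma .
\]
Write $1+c^2=2c+(1-c)^2$ and use Gauss's formula $\int_{\partial\Omega_1}c\,|\bx|^{-2}d\sigma=4\pi$. Finally, $c\equiv1$ forces $|\bx|$ to be constant on the connected surface $\partial\Omega_1$.
\end{proof}

\end{document}
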